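# A Sum Rule for Quantum Bandits: Optimal Tails and the Limits of Uniform Speedups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learner with quantum reward oracles can learn about many alternatives at once. Liu, Li, and Lui derived the minimax regret of quantum multi-armed bandits from two single-arm estimates: a lower bound for testing one mean against an interval, and a polynomial tail bound for quantum mean estimation. We determine how far these estimates can be strengthened.

Our main result is a sum rule. The classical divergence decomposition fails for quantum policies at individual alternatives. We prove that it holds as an inequality, with constant exactly one, after integration along an exponential family against a universal weight.

We derive three consequences. First, a tail bound $e^{-\varphi(\gamma)}$ at all deviations $\gamma\ge\epsilon$ costs $\Theta(\int_\epsilon^\infty\varphi(\gamma)\gamma^{-2}d\gamma)$ queries, and the exponential tail $2e^{-\lambda\gamma}$ costs $(1/\pi+o(1))\lambda\log\lambda$. Second, no quantum test improves uniformly on the Chernoff exponent of the classical sample mean: a test that matches it on all reward distributions can exceed it only on a null set. Third, we characterize the error bounds attainable in fixed-budget best-arm identification. Not knowing the gaps has an unbounded price, even with two arms.

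## 1 Introduction

A stochastic bandit instance $\nu=(\nu_1,\dots,\nu_K)$ assigns an unknown reward distribution on $[0,1]$ to each of $K$ arms. Classical lower bounds rest on the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). If $\mathsf P_\nu$ is the law of the learner's history and $N_i$ counts the samples of arm $i$, then

$$
\mathrm{KL}(\mathsf P_\nu\|\mathsf P_{\nu'})=\sum_{i=1}^K\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i\|\nu_i').\tag{1.1}
$$

Classical upper bounds rest on the Chernoff bound. It applies to a single estimator, the sample mean, at every deviation simultaneously.

In the model of Wan et al. (2023), samples are replaced by queries to unitary reward oracles. Quantum Monte Carlo (QMC) then reaches accuracy $\epsilon$ with failure probability $\delta$ in $O(\epsilon^{-1}\log(1/\delta))$ queries. Identity (1.1) breaks down, since finitely many queries can separate two fixed oracles without error (Acín, 2001).

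Liu, Li, and Lui (2026a) proved that the minimax regret over $T$ rounds in this model is $\Theta(K\log(1+T/K))$ by finding a substitute for each classical tool. In place of (1.1), they show that testing one mean against an interval with error $\delta$ takes $\Omega(\log(1/\delta))$ expected queries (their Lemma 3.4). In place of the Chernoff bound, they show that QMC satisfies

$$
\Pr[|\widehat\mu-\mu|\ge x\epsilon]\le\delta^{1+\frac12\log x}\qquad\text{for all }x\ge1\tag{1.2}
$$

(their Lemma 2.2).

Each substitute raises a question. The testing bound treats one interval and one error level, so what remains of (1.1) in general? The tail (1.2) is polynomial in $x$, although an estimator tuned to any one $x$ achieves $\delta^{x}$ at the same cost. Can a single estimator achieve this at every scale?

One inequality answers both questions. A quantum policy has the same total budget of divergence as a classical policy, and its advantage lies in how it distributes that budget among the alternatives.

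### 1.1 Our Results

Let

$$
w(t):=\frac{\cosh(t/2)}{4\pi\sinh^2(t/2)}.
$$

**Theorem 1.1 (Sum rule; informal version of Theorem 3.1).** *Let $\nu^t$, $t\in\mathbb R$, be an exponential family through $\nu$ with integer-valued statistics. For every quantum policy, after averaging over the oracles that implement each instance,*

$$
\int_{\mathbb R}\mathrm{KL}(\mathsf P_\nu\|\mathsf P_{\nu^t})\,w(t)\,dt\le\sum_{i=1}^K\mathbb E_\nu[N_i]\int_{\mathbb R}\mathrm{KL}(\nu_i\|\nu_i^t)\,w(t)\,dt.
$$

By (1.1), every classical policy attains equality. The sum rule determines the possible improvements of (1.2).

**Theorem 1.2 (Optimal tails; informal version of Theorems 4.1 and 4.3).** *For nondecreasing $\varphi$, the guarantee $\Pr[|\widehat\mu-\mu|\ge\gamma]\le e^{-\varphi(\gamma)}$ for all $\gamma\ge\epsilon$ has query complexity $\Theta(\int_\epsilon^\infty\varphi(\gamma)\gamma^{-2}d\gamma)$. The tail $2e^{-\lambda\gamma}$ has query complexity $(1/\pi+o(1))\lambda\log\lambda$.*

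Because the constant in the sum rule is exact, it also allows an exact comparison with classical sampling.

**Theorem 1.3 (No uniform speedup; informal version of Theorem 5.1).** *Consider deciding whether the mean of a finite-precision reward exceeds a threshold. Suppose that a quantum test has at least the error exponent of the sample mean on every reward distribution. Then the two exponents are equal on almost every reward distribution.*

For best-arm identification, let $H:=\sum_{i\ne i^\star}1/\Delta_i$, where $\Delta_i$ is the gap between the best arm $i^\star$ and arm $i$.

**Theorem 1.4 (Fixed budget; informal version of Theorem 6.1).** *For nonincreasing $\varphi\ge4\log K$, the budget needed for error $e^{-\varphi(H)}$ on all instances with $H\le\bar H$ is $\Theta(\int_0^{\bar H}\varphi(h)\,dh)$.*

**Table 1: Guarantees with quantum reward oracles.**

| Question | Earlier results | This paper |
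|---|---|---|
| Change of measure | One point against one interval | (1.1) on average, with constant one |
| Tail $\delta^{g(x)}$ at the cost of QMC | $g(x)=1+\frac12\log x$ | Possible if and only if $\int_1^\infty g(x)x^{-2}dx<\infty$ |
| Queries for the tail $2e^{-\lambda\gamma}$ | $\Omega(\lambda)$ | $(1/\pi+o(1))\lambda\log\lambda$ |
| Tail $2e^{-cN\gamma^2}$ with $N$ queries | $c=2$ classically, and $c=O(1)$ | $c\le4$ |

### 1.2 Technical Overview

**The sum rule.** We hide the signs of the oracle's amplitudes in a large random sample space. The probability of an outcome that uses $n$ queries then becomes a polynomial of degree $n$ in the reward distribution, just as for $n$ classical samples. Along an exponential family, it equals a Laurent polynomial divided by the $n$-th power of the partition function.

The denominator contributes the right side of (1.1). After integration against $w$, each zero of the numerator contributes a nonpositive amount. The argument treats each outcome separately, so expected query counts appear without truncation.

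**Matching algorithms.** The lower bounds say that the costs of different scales add. Up to constants, we match them by running one procedure per dyadic scale and letting coarse scales overrule fine ones. To attain the constant $1/\pi$, we use phase estimation with a window built from a product of cosines. All zeros of this window are real, which is the equality case of the lower bound.

**Error exponents.** A threshold test makes different errors on the two sides of the threshold, so a direct use of the sum rule loses a factor of two. We apply it instead to the square of a finite difference of the acceptance probability. This polynomial is close to one at the threshold and small on both sides.

### 1.3 Related Work

**Quantum bandits.** Liu, Li, and Lui (2026a) is the closest work. Hu et al. (2026) obtain variance-dependent regret bounds by a similar point-versus-interval argument. Liu, Li, and Lui (2026b) use posterior Fisher information to prove a $d^{3/2}$ lower bound for linear bandits. X. Wang et al. (2025) study best-arm identification at fixed confidence.

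**Quantum query lower bounds.** We use the polynomial method of Beals et al. (2001), which Nayak and Wu (1999) applied to means. Mande and de Wolf (2026) prove the tight $\Omega(\epsilon^{-1}\log(1/\delta))$ bound for phase estimation. Single-scale bounds of this kind yield $\sup_\gamma\varphi(\gamma)/\gamma$ where Theorem 1.2 has an integral. That random subset states conceal phase information is known from Giurgica-Tiron and Bouland (2023) and Jeronimo, Magrafta, and Wu (2023). We prove the version we need directly.

**Logarithmic integrals.** The test $\int g(x)x^{-2}dx<\infty$ is the classical condition of Paley and Wiener (1934) and Ingham (1934) on the decay of band-limited functions. Our integral lemma and product window adapt standard ideas from that theory (Koosis, 1988). Imai and Hayashi (2009) describe limiting laws of phase estimation by band-limited functions, and observe a conflict between variance and tails. Patel et al. (2024) optimize windows for one target precision. Our contribution is a nonasymptotic inequality for all adaptive policies, together with its exact agreement with (1.1).

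**Classical adaptation.** Devroye et al. (2016) show that adapting to the confidence level can be impossible for heavy-tailed data. In the quantum model, an obstruction already arises for Bernoulli rewards. In classical fixed-budget identification, unknown complexity costs a factor of order $\log K$ (Audibert et al., 2010; Carpentier and Locatelli, 2016). Our identification algorithm is the reduction of Balagopalan et al. (2026), run with unequal budgets.

## 2 Preliminaries

**Notation.** We write $\Delta(\mathcal Y)$ for the distributions on a finite set $\mathcal Y$, $\mathrm{kl}$ for the Bernoulli divergence, and $\log_+:=\max\{\log,0\}$. For every event $A$, data processing gives

$$
\mathrm{KL}(P\|Q)\ge\mathrm{kl}(P(A),Q(A))\ge P(A)\log\frac1{Q(A)}-\log2.\tag{2.1}
$$

**Quantum reward oracles.** Given a finite probability space $(\Omega,P)$ and a reward $y:\Omega\to[0,1]$, a reward oracle is any unitary with

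$$
\mathcal O|0\rangle=\sum_{\omega\in\Omega}\sqrt{P(\omega)}\,|\omega\rangle|y(\omega)\rangle.\tag{2.2}
$$

An algorithm may depend on the register sizes. Its guarantees must hold for every finite $\Omega$ and every such unitary.

**Policies.** A policy runs for at most $T$ rounds. In each round it chooses an arm classically and makes at most one query to that arm's oracle or its inverse. It may keep quantum memory and perform arbitrary instance-independent operations between queries. Our lower bounds also permit controlled queries, while our algorithms do not use them. Estimators and tests are policies with one arm.

The *record* of a run consists of the query counts $(N_1,\dots,N_K)$ and an output from a fixed finite set. For an estimator, this output will indicate whether $\widehat\mu$ lies in a chosen interval.

Many oracles have the same reward distribution. Let $\mathcal L(\nu)$ be the closed convex hull of the laws of the record over all oracles with reward distributions $\nu$. A bound on a probability or an expectation that holds for all these oracles also holds for every law in $\mathcal L(\nu)$.

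**Quantum mean estimation.** We use the following standard guarantee.

**Lemma 2.1 (Montanaro, 2015).** *There is a universal constant $C_1$ such that, for $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, an algorithm $\mathrm{QMC}(\mathcal O,\epsilon,\delta)$ makes at most $C_1\epsilon^{-1}\log(1/\delta)$ queries and returns $\widehat\mu$ with $\Pr[|\widehat\mu-\mu|>\epsilon]\le\delta$, where $\mu$ is the mean reward.*

## 3 The Sum Rule

Fix a finite reward set $\mathcal Y\subset[0,1]$. For $\nu\in\Delta(\mathcal Y)^K$ and statistics $\chi_1,\dots,\chi_K:\mathcal Y\to\mathbb Z$, define

$$
\nu_i^t(y):=\frac{\nu_i(y)e^{t\chi_i(y)}}{Z_i(t)},\qquad Z_i(t):=\sum_y\nu_i(y)e^{t\chi_i(y)}.
$$

**Theorem 3.1 (Sum rule).** *For every policy there are laws $\mathsf P_\nu\in\mathcal L(\nu)$, indexed by $\nu\in\Delta(\mathcal Y)^K$, such that for all $\nu$ and all integer-valued statistics,*

$$
\int_{\mathbb R}\mathrm{KL}(\mathsf P_\nu\|\mathsf P_{\nu^t})\,w(t)\,dt\le\sum_{i=1}^K\mathbb E_\nu[N_i]\int_{\mathbb R}\mathrm{KL}(\nu_i\|\nu_i^t)\,w(t)\,dt.\tag{3.1}
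$$

*Here $\mathbb E_\nu$ denotes expectation under $\mathsf P_\nu$.*

The right side is finite, because $\mathrm{KL}(\nu_i\|\nu_i^t)=O(t^2)$, while $w(t)=O(t^{-2})$ near zero and $w$ decays exponentially at infinity.

### 3.1 Hard Instances and Proof Overview

Write $\mathcal Y=\{y_1,\dots,y_q\}$. On $q$ qubits, let $\Gamma_j:=\mathsf Z^{\otimes(j-1)}\otimes\mathsf X\otimes I^{\otimes(q-j)}$, where $\mathsf X,\mathsf Z$ are Pauli matrices. These are anticommuting Hermitian involutions. Hence $\Gamma(x):=\sum_jx_j\Gamma_j$ is a Hermitian unitary for every unit vector $x\in\mathbb R^q$. It has two further properties:

- $\Gamma(x)|0^q\rangle=\sum_jx_j|e_j\rangle$, where $e_j$ is the string with a single $1$ in position $j$.
- Conjugating $\Gamma(x)$ by $\mathsf Z$ on qubit $j$ negates $x_j$.

Fix an integer $m$ and put $L:=m^{2T+1}$. The sample space consists of $0$ and all triples $(z,c,\ell)$ with $z\in\{0,1\}^q\setminus\{0^q\}$, $1\le c\le m$, and $1\le\ell\le L$. The reward of a triple is $y(z)$, where $y(e_j)=y_j$. All other rewards are fixed arbitrarily.

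Draw independent uniform labels $\ell_{z,c}\in\{1,\dots,L\}$, and define orthonormal vectors

$$
v_{0^q}:=|0\rangle,\qquad v_z:=\frac1{\sqrt m}\sum_{c=1}^m|z,c,\ell_{z,c}\rangle|y(z)\rangle\quad(z\ne0^q).
$$

With the isometry $V:|z\rangle\mapsto v_z$, set

$$
\mathcal O(x):=I+V(\Gamma(x)-I)V^\dagger.\tag{3.2}
$$

This unitary is its own inverse, and it maps $|0\rangle$ to $\sum_jx_jv_{e_j}$. For $x_j=\sqrt{\nu_i(y_j)}$, it is an oracle of the form (2.2) with reward distribution $\nu_i$. Each arm receives its own vector $x^{(i)}$ and independent labels.

**Proof overview.** Each query is affine in $x$, so $n$ queries give probabilities of degree $2n$ in $x$. Section 3.2 shows that these probabilities become even in every coordinate as $m\to\infty$. They therefore have degree $n$ in the reward distribution. Section 3.3 proves (3.1) for every polynomial family with these degrees.

### 3.2 A Polynomial Representation

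**Lemma 3.2.** *For every policy there are real polynomials $f_r$, one for each record $r$, such that $(f_r(\nu))_r\in\mathcal L(\nu)$ for all $\nu\in\Delta(\mathcal Y)^K$. If $r$ has query counts $(n_1,\dots,n_K)$, then $f_r$ has degree at most $n_i$ in the coordinates of $\nu_i$.*

*Proof.* Run the policy on the oracles (3.2). Fix its sequence of classical choices: the arm selected in each round, whether that arm is queried, and the output. The number of such sequences is bounded independently of $m$.

Store all other measurement outcomes and random coins coherently in the workspace. The probability of the fixed sequence is then

$$
\|C_TW_T\cdots C_1W_1C_0|\psi_0\rangle\|^2,\qquad W_t=I+\Pi_t\otimes(\mathcal O_{a_t}-I).\tag{3.3}
$$

Here $a_t$ is the selected arm, and the $C_t$ are contractions that do not depend on the oracles. The operator $\Pi_t$ is a control projector, equal to zero if no query is made.

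Let $F_r^m(x)$ be the probability of record $r$, averaged over the labels. By (3.3), it is a polynomial of degree at most $2n_i$ in $x^{(i)}$, with values in $[0,1]$ on the product of unit spheres. The restrictions of such polynomials form a bounded subset of a finite-dimensional space. Along a subsequence $m\to\infty$, each $F_r^m$ therefore converges on the spheres to a polynomial $F_r$ with the same degree bounds.

We claim that $F_r$ is unchanged when a coordinate $x_j^{(i)}$ is negated. In (3.2), this is equivalent to negating those vectors $v_z$ of arm $i$ for which $z_j=1$.

Expand every $\mathcal O-I$ in (3.3) into the operators $|v_z\rangle\langle v_{z'}|$. The number of terms and their coefficients are bounded independently of $m$. A term changes only if some vector $v=v_z$ with $z\ne0^q$ occurs $k$ times as a bra and $l\ne k$ times as a ket. It suffices to show that each such term has expectation tending to zero. After complex conjugation we may assume $k<l\le2T$.

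Condition on all labels except those defining $v$. With a fresh register for each rank-one operator, the identity

$$
|a\rangle\langle b|=(I\otimes\langle b|)\,\mathrm{SWAP}\,(I\otimes|a\rangle)
$$

writes the term, apart from its coefficient, as $\langle v^{\otimes k}|C|v^{\otimes l}\rangle$. The operator $C$ is a contraction that does not depend on $v$.

Let $u$ be the component of $v^{\otimes l}$ in which the $l$ indices $c$ are distinct. Then $\|v^{\otimes l}-u\|^2\le l^2/m$. Put $M:=\mathbb E|u\rangle\langle v^{\otimes k}|$. Since $v$ lies in a fixed space of dimension $mL$, the rank of $M$ is at most $(mL)^k$.

Let $(u',v')$ be an independent copy of $(u,v)$. All coordinates of these vectors are nonnegative, and the labels at $l$ distinct indices agree with probability $L^{-l}$. Hence

$$
\|M\|_F^2=\mathbb E\big[\langle u'|u\rangle\langle v|v'\rangle^k\big]\le\mathbb E\langle u'|u\rangle\le L^{-l}.
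$$

The trace norm of $M$ is thus at most $(mL)^{k/2}L^{-l/2}\le m^TL^{-1/2}=m^{-1/2}$. It follows that

$$
\big|\mathbb E\langle v^{\otimes k}|C|v^{\otimes l}\rangle\big|\le\frac l{\sqrt m}+|\operatorname{tr}(CM)|\le\frac{2T+1}{\sqrt m},
$$

which proves the claim.

Averaging $F_r$ over all coordinate sign changes does not alter its values on the spheres, and leaves only even powers. Substituting $(x_j^{(i)})^2=\nu_i(y_j)$ gives $f_r$ with the stated degrees. For nonnegative $x$, the vector $(F_r^m(x))_r$ is an average of laws produced by valid oracles. Its limit therefore lies in $\mathcal L(\nu)$. ∎

### 3.3 A Logarithmic Integral

**Lemma 3.3.** *For every $z\in\mathbb C$, the integral $\int_0^\infty u^{-2}\log|1-zu^2|\,du$ converges absolutely and is nonnegative.*

*Proof.* The bounds $|1-|z|u^2|\le|1-zu^2|\le1+|z|u^2$ give absolute convergence. By the first bound and rescaling, it suffices to show that the integral vanishes for $z=1$. In that case an antiderivative is

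$$
(1-1/u)\log|1-u|-(1+1/u)\log(1+u).
$$

It is continuous at $u=1$ and tends to zero at both $0$ and $\infty$. ∎

**Lemma 3.4.** *Let finitely many polynomials $f_r$ form a probability vector $\mathsf P_\nu=(f_r(\nu))_r$ for every $\nu\in\Delta(\mathcal Y)^K$. Suppose that $f_r$ has degree at most $N_i(r)$ in $\nu_i$. Then (3.1) holds.*

*Proof.* Fix $r$ with $f_r(\nu)>0$. By the degree bounds,

$$
\frac{f_r(\nu^t)}{f_r(\nu)}=\frac{Q(e^t)}{\prod_iZ_i(t)^{N_i(r)}},
$$

where $Q$ is a Laurent polynomial that is nonnegative on $(0,\infty)$ and has $Q(1)=1$.

Put $u:=\sinh(t/2)$, so that $w(t)\,dt=du/(2\pi u^2)$. The product $Q(e^t)Q(e^{-t})$ is a symmetric Laurent polynomial, and hence a polynomial in $\cosh t=1+2u^2$. It is nonnegative and equals one at $u=0$. It therefore equals $\prod_k|1-z_ku^2|$ for finitely many $z_k\in\mathbb C$. By Lemma 3.3,

$$
\int_0^\infty\log\frac{f_r(\nu)^2}{f_r(\nu^t)f_r(\nu^{-t})}\,w(t)\,dt\le\sum_iN_i(r)\int_0^\infty\log\big(Z_i(t)Z_i(-t)\big)\,w(t)\,dt,
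$$

and all integrals converge absolutely.

Since $\mathrm{KL}(\nu_i\|\nu_i^t)=\log Z_i(t)-t\,\mathbb E_{\nu_i}[\chi_i]$, the logarithm on the right equals $\mathrm{KL}(\nu_i\|\nu_i^t)+\mathrm{KL}(\nu_i\|\nu_i^{-t})$. Multiply by $f_r(\nu)$ and sum over $r$. As $w$ is even, the result is (3.1). ∎

### 3.4 Completing the Proof

*Proof of Theorem 3.1.* Apply Lemma 3.4 to the polynomials of Lemma 3.2. ∎

Sections 4 and 6 need only the following case.

**Corollary 3.5.** *Let $\nu$ be a Bernoulli instance in which arm $i$ has mean $1/2$. Let $\nu^{i,p}$ be obtained by changing that mean to $p$. Then*

$$
\int_0^1\frac{\mathrm{KL}(\mathsf P_\nu\|\mathsf P_{\nu^{i,p}})}{(p-1/2)^2}\,dp\le2\pi\,\mathbb E_\nu[N_i].
$$

*Proof.* Take $\chi_i(y)=y$ and $\chi_j=0$ for $j\ne i$. Then $p=e^t/(1+e^t)$, so $u=\sinh(t/2)=(p-1/2)/\sqrt{p(1-p)}$ and $\mathrm{kl}(1/2,p)=\frac12\log(1+u^2)$. Using $\int_0^\infty u^{-2}\log(1+u^2)\,du=\pi$, we obtain

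$$
w(t)\,dt=\frac{dp}{8\pi(p-1/2)^2\sqrt{p(1-p)}},\qquad\int_{\mathbb R}\mathrm{kl}(1/2,p)\,w(t)\,dt=\frac12.\tag{3.4}
$$

Now apply (3.1) and $\sqrt{p(1-p)}\le1/2$. ∎

**Remark 3.6 (Regret).** The corollary recovers the main inequality in the lower bound of Liu, Li, and Lui (2026a). Give arm $1$ mean $5/8$ and all other arms mean $1/2$. Let $M_T$ be the worst-case regret, and suppose $\delta:=16M_T/T\le1/2$. By Markov's inequality, an arm $i\ge2$ is selected in more than half of the rounds with probability at most $\delta$. If its mean is raised to any $p\ge3/4$, this probability is at least $1-\delta$. Corollary 3.5 gives $\mathbb E_\nu[N_i]\ge\mathrm{kl}(\delta,1-\delta)/\pi$, and so $M_T\ge(K-1)\,\mathrm{kl}(\delta,1-\delta)/(8\pi)$.

## 4 Quantum Mean Estimation

In this section, $\mathsf P_p$ denotes the law from Theorem 3.1 for one Bernoulli arm of mean $p$. Both lower bounds also apply to the worst-case expected query count, for any finite horizon.

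### 4.1 The Attainable Tails

**Theorem 4.1.** *Let $\epsilon\in(0,1/8]$, let $\varphi:[\epsilon,\infty)\to[2,\infty)$ be nondecreasing, and put $\mathcal I(\varphi):=\int_\epsilon^\infty\varphi(\gamma)\gamma^{-2}d\gamma$. Consider the guarantee*

$$
\Pr[|\widehat\mu-\mu|\ge\gamma]\le e^{-\varphi(\gamma)}\qquad\text{for all }\gamma\ge\epsilon.\tag{4.1}
$$

*It can be met with $O(\mathcal I(\varphi))$ queries. If $\varphi$ is constant on $[1/4,\infty)$, it requires at least $\mathcal I(\varphi)/(24\pi)$ queries.*

Some restriction at large $\gamma$ is needed for the lower bound, since deviations above one can be excluded for free.

*Proof.* **Lower bound.** Suppose that $N$ queries suffice, and let $A:=\{|\widehat\mu-1/2|<\epsilon\}$. Then $\mathsf P_{1/2}(A)\ge1-e^{-2}$. For $\gamma\in[\epsilon,3/8]$ and $p=1/2\pm(\gamma+\epsilon)$, we have $\mathsf P_p(A)\le e^{-\varphi(\gamma)}$. By (2.1) and $\varphi\ge2$,

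$$
\mathrm{KL}(\mathsf P_{1/2}\|\mathsf P_p)\ge(1-e^{-2})\varphi(\gamma)-\log2\ge\varphi(\gamma)/2.
$$

Corollary 3.5, with both signs, gives

$$
2\pi N\ge\int_\epsilon^{3/8}\frac{\varphi(\gamma)}{(\gamma+\epsilon)^2}\,d\gamma\ge\frac14\int_\epsilon^{3/8}\frac{\varphi(\gamma)}{\gamma^2}\,d\gamma\ge\frac{\mathcal I(\varphi)}{12}.
$$

The last step uses $\int_{1/4}^{3/8}\gamma^{-2}d\gamma=\frac13\int_{1/4}^\infty\gamma^{-2}d\gamma$.

**Upper bound.** For $0\le j\le J:=\lfloor\log_2(1/\epsilon)\rfloor$, put $\gamma_j:=2^j\epsilon$ and $\delta_j:=2^{-j-1}e^{-\varphi(2\gamma_j)}$. Let $I_j$ be the closed interval of radius $\gamma_j/4$ around the output of $\mathrm{QMC}(\mathcal O,\gamma_j/4,\delta_j)$. Starting from any point, project successively onto $I_0,I_1,\dots,I_J$ and $[0,1]$, and output the result.

Suppose that $\mu\in I_l$ for every $l\ge j$. After projection onto $I_j$ the error is at most $\gamma_j/2$. Later projections are onto intervals containing $\mu$, so they cannot increase it. Thus, for $\gamma\in[\gamma_j,2\gamma_j)$,

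$$
\Pr[|\widehat\mu-\mu|\ge\gamma]\le\sum_{l\ge j}\delta_l\le e^{-\varphi(2\gamma_j)}\le e^{-\varphi(\gamma)}.
$$

These ranges cover $[\epsilon,1]$, which proves (4.1).

The query count is $O\big(\sum_j(\varphi(2\gamma_j)+j+1)/\gamma_j\big)$. This is $O(\mathcal I(\varphi))$, because

$$
\frac{\varphi(2\gamma_j)}{\gamma_j}\le4\int_{2\gamma_j}^{4\gamma_j}\frac{\varphi(\gamma)}{\gamma^2}\,d\gamma,\qquad\sum_j\frac{j+1}{\gamma_j}\le\frac4\epsilon\le2\,\mathcal I(\varphi).\qquad∎
$$

**Corollary 4.2.** *Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing. The right side of (1.2) can be replaced by $\delta^{g(x)}$, at cost $O(\epsilon^{-1}\log(1/\delta))$ for all $\epsilon\le1/8$ and $\delta\le e^{-2}$, if and only if $\int_1^\infty g(x)x^{-2}dx<\infty$.*

*Proof.* For sufficiency, take $\varphi(\gamma)=g(\gamma/\epsilon)\log(1/\delta)$. For necessity, apply the lower bound to $\varphi(\min\{\gamma,1/4\})$ and let $\epsilon\to0$. ∎

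The exponent $1+\frac12\log x$ in (1.2) can therefore be raised to order $x/\log^2x$, but not to order $x/\log x$.

### 4.2 Exponential Tails

**Theorem 4.3.** *As $\lambda\to\infty$, the least number of queries that guarantees $\Pr[|\widehat\mu-\mu|\ge\gamma]\le2e^{-\lambda\gamma}$ for all $\gamma\ge0$ is $(1/\pi+o(1))\lambda\log\lambda$.*

In particular, the constant $2\pi$ in Corollary 3.5 is optimal. The upper bound uses two lemmas, proved in Appendix A.

**Lemma 4.4 (Windowed estimation).** *Let $A(t)=\sum_{k=-M}^Mc_ke^{2ikt}$ be real, even, and not identically zero. There is an estimator with $2M+1$ queries such that, for all $\gamma\ge0$,*

$$
\Pr[|\widehat\mu-\mu|\ge\gamma]\le\frac{\int_{\gamma\le|t|\le\pi/2}A(t)^2\,dt}{\int_{|t|\le\pi/2}A(t)^2\,dt}.
$$

**Lemma 4.5 (A product window).** *For every $\eta\in(0,1)$ there are $x_0,t_0>0$ such that, for every positive integer $b$,*

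$$
\prod_{k=1}^b\cos^2(\lfloor b/k\rfloor t)\le e^{-(\pi-\eta)bt}\qquad\text{whenever }x_0/b\le t\le t_0.
$$

*Proof of Theorem 4.3.* **Lower bound.** Fix $B\ge1$ and consider the event $\{|\widehat\mu-1/2|<B/\lambda\}$. Its probability is at least $1-2e^{-B}$ at mean $1/2$, and at most $2e^{B-\lambda\gamma}$ at mean $1/2\pm\gamma$. By (2.1),

$$
\mathrm{KL}(\mathsf P_{1/2}\|\mathsf P_{1/2\pm\gamma})\ge(1-2e^{-B})\lambda\gamma-B-2.
$$

Integrating over $\gamma\in[1/\lambda,1/2]$ in Corollary 3.5 shows that the query count $N$ satisfies

$$
\pi N\ge(1-2e^{-B})\lambda\log(\lambda/2)-(B+2)\lambda.
$$

Let $\lambda\to\infty$ and then $B\to\infty$.

**Upper bound.** Fix $\eta\in(0,1)$, take $x_0,t_0$ from Lemma 4.5, and set $b:=\lceil\lambda/(\pi-\eta)\rceil$. Choose an integer $m\in[\lambda/t_0,\lambda/t_0+2]$ for which $m+\sum_{k\le b}\lfloor b/k\rfloor$ is even. Then

$$
S(t):=\cos^m(t)\prod_{k=1}^b\cos(\lfloor b/k\rfloor t)
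$$

has only even frequencies. With $C:=e^{\pi x_0}$, we have

$$
S(t)^2\le Ce^{-\lambda|t|}\qquad(|t|\le\pi/2).
$$

For $|t|\le x_0/b$ this follows from $|S|\le1$. For $x_0/b\le|t|\le t_0$ it follows from Lemma 4.5. For $|t|\ge t_0$ it follows from $\cos^{2m}t\le e^{-mt^2}$.

Put $n:=\lceil2C\lambda\rceil$ and

$$
A(t):=S(t)\,\frac{\sin((2n+1)t)}{(2n+1)\sin t}.
$$

For large $\lambda$ we have $S(t)^2\ge1-(m+2b^2)t^2\ge1-\lambda^2t^2$. Hence $A(t)^2\ge\frac34\sin^21\ge\frac12$ for $|t|\le1/(2n+1)$. The denominator in Lemma 4.4 is therefore at least $1/(2n+1)$. Using $|\sin t|\ge2|t|/\pi$ in the numerator gives

$$
\Pr[|\widehat\mu-\mu|\ge\gamma]\le\frac{\pi^2Ce^{-\lambda\gamma}}{2(2n+1)\gamma}\le\frac{\pi^2}{8\lambda\gamma}\,e^{-\lambda\gamma}.
$$

This is at most $2e^{-\lambda\gamma}$ when $\lambda\gamma\ge\log2$. For smaller $\gamma$ the required bound exceeds one.

The number of queries is

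$$
1+2n+m+\sum_{k\le b}\lfloor b/k\rfloor\le\frac{\lambda\log\lambda}{\pi-\eta}+O_\eta(\lambda).
$$

Since $\eta$ was arbitrary, the theorem follows. ∎

## 5 Error Exponents

Let $\mathcal Y=\{0,1/k,\dots,1\}$ for an integer $k\ge1$, and fix $a\in(0,1)$. All reward distributions in this section have full support on $\mathcal Y$. The task is to decide whether the mean $\mu(P)$ of the reward distribution $P$ lies above or below $a$. By the Chernoff bound, comparing the mean of $N$ samples with $a$ has error at most $e^{-NI_a(P)}$, where

$$
I_a(P):=\sup_{\lambda\in\mathbb R}\big\{\lambda a-\log\mathbb E_P[e^{\lambda Y}]\big\}.
$$

Consider a sequence of quantum tests, the $N$-th making at most $N$ queries. Let $\mathrm{err}_N(P)$ be the worst error probability over oracles with reward distribution $P$. We say that the sequence *attains* a Borel function $E\ge0$ if, whenever $\mu(P)\ne a$,

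$$
\mathrm{err}_N(P)\to0\qquad\text{and}\qquad\liminf_{N\to\infty}\frac1N\log\frac1{\mathrm{err}_N(P)}\ge E(P).
$$

Let $\mathcal H:=\{Q:\mu(Q)=a\}$, and let $Q^t$ be the tilt of $Q$ by $\chi(y)=ky$. Along each tilt the mean increases from $0$ to $1$ with positive derivative. Hence $(Q,t)\mapsto Q^t$ is a diffeomorphism from $\mathcal H\times\mathbb R$ onto the open simplex. The supremum defining $I_a(Q^t)$ is attained at $\lambda=-kt$, which gives $I_a(Q^t)=\mathrm{KL}(Q\|Q^t)$.

**Theorem 5.1.** *If a sequence of quantum tests attains $E$, then*

$$
\int_{\mathbb R}E(Q^t)\,w(t)\,dt\le\int_{\mathbb R}I_a(Q^t)\,w(t)\,dt\tag{5.1}
$$

*for Lebesgue-almost every $Q\in\mathcal H$, or for the unique $Q\in\mathcal H$ when $k=1$. In particular, if $E\ge I_a$ almost everywhere, then $E=I_a$ almost everywhere.*

*Proof.* By monotone convergence we may assume that $E$ is bounded. Let $f_N(P)$ be the probability of answering "above" given by Lemma 3.2. It is a polynomial of degree at most $N$.

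For $s\in(0,1)$ and $b\in\{0,1\}$, let $P_{s,b}$ be the mixture of $P$, with weight $1-s$, and the point mass at $b$, with weight $s$. Define

$$
g_N(P):=\big(f_N(P_{s,1})-f_N(P_{s,0})\big)^2.
$$

This is a polynomial of degree at most $2N$ with values in $[0,1]$ on the simplex. Lemma 3.4, applied to $(g_N,1-g_N)$, gives for every $Q\in\mathcal H$

$$
\int\frac{\mathrm{kl}(g_N(Q),g_N(Q^t))}{2N}\,w(t)\,dt\le\int I_a(Q^t)\,w(t)\,dt.\tag{5.2}
$$

The means of $Q_{s,1}$ and $Q_{s,0}$ lie on opposite sides of $a$, so $g_N(Q)\to1$. If $|\mu(P)-a|>s$, the means of $P_{s,1}$ and $P_{s,0}$ lie on the same side. In that case $g_N(P)\le\max_b\mathrm{err}_N(P_{s,b})^2$. By (2.1),

$$
\liminf_{N\to\infty}\frac{\mathrm{kl}(g_N(Q),g_N(P))}{2N}\ge E_s(P):=\mathbf 1\{|\mu(P)-a|>s\}\min_bE(P_{s,b}).
$$

Fatou's lemma in (5.2) now proves (5.1) with $E_s$ in place of $E$, for every $Q\in\mathcal H$.

As $s\to0$, the affine maps $P\mapsto P_{s,b}$ converge to the identity. Approximating $E$ by continuous functions shows that $E_s\to E$ in $L^1$ of the simplex. Choose a sequence $s\to0$ along which the convergence holds almost everywhere. By Fubini's theorem, for almost every $Q$ it holds at $Q^t$ for almost every $t$. A second use of Fatou's lemma gives (5.1).

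The final statement follows because $w>0$ and the right side of (5.1) is finite. ∎

The theorem is consistent with the quadratic speedup. Theorem 4.1, with $\varphi(\gamma)$ proportional to $N\gamma/\log^2(e/\gamma)$ for $\gamma\le1$ and constant afterwards, gives tests whose exponent is nearly linear in $|\mu-a|$. For Bernoulli rewards near the threshold, this greatly exceeds the quadratic exponent $I_a$. Theorem 5.1 shows that every such gain forces a loss to the sample mean elsewhere.

**Corollary 5.2 (Sub-Gaussian error).** *Suppose that for every $N$ there is an $N$-query estimator with $\Pr[|\widehat\mu-\mu|\ge\gamma]\le Ce^{-cN\gamma^2}$ for all $\gamma\ge0$, where $C,c>0$ are constants. Then $c\le4$.*

*Proof.* Take $k=1$ and $a=1/2$. Comparing $\widehat\mu$ with $1/2$ attains $E(p)=c(p-1/2)^2$. By (3.4), inequality (5.1) reads $c/8\le1/2$. ∎

Hoeffding's inequality gives $c=2$ for the sample mean. Quantum queries can therefore improve its exponent by at most a factor of two.

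## 6 Fixed-Budget Best-Arm Identification

A policy now makes at most $T$ queries and outputs an arm. Guarantees refer to instances with a unique best arm, whose complexity is $H=\sum_{i\ne i^\star}1/\Delta_i$.

**Theorem 6.1.** *Let $K\ge2$ and $\bar H\ge4K$. Let $\varphi:(0,\bar H]\to[4\log K,\infty)$ be nonincreasing, and constant on $(0,4K]$. The least budget that guarantees error at most $e^{-\varphi(H)}$ on every instance with $H\le\bar H$ is $\Theta(\int_0^{\bar H}\varphi(h)\,dh)$, with universal constants.*

The upper bound uses a form of successive elimination (Even-Dar et al., 2006) that may abstain.

**Lemma 6.2.** *For $h\ge1$ and $\delta\in(0,1/2]$, there is a procedure $\mathrm{Elim}(h,\delta)$ that always makes $O(h\log(K/\delta))$ queries. On every instance, with probability at least $1-\delta$, it returns the best arm or abstains, and it does not abstain if $H\le h$.*

*Proof.* Let $L:=\lceil\log_2h\rceil+3$, and start with all arms active. In phase $\ell=1,\dots,L$, estimate each active arm by $\mathrm{QMC}(\mathcal O_i,2^{-\ell},\delta2^{\ell-L-1}/K)$. Discard the arms whose estimates are more than $2^{1-\ell}$ below the largest, and return an arm once it is the only one active. Abstain if the phases end or if the query count would exceed $C_2h\log(K/\delta)$.

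With probability at least $1-\delta$, all estimates meet their accuracy. On this event the best arm is never discarded. A suboptimal arm $i$ does not survive the first phase $\ell_i$ with $2^{2-\ell_i}<\Delta_i$. This phase satisfies $2^{\ell_i}\le8/\Delta_i$, so $\ell_i\le L$ when $H\le h$.

Using $\log x\le\sqrt x$ and $2^L\le16h$, the number of queries to arm $i$ is at most

$$
C_1\sum_{\ell\le\ell_i}2^\ell\Big(\log\frac{2K^2}\delta+\sqrt{\frac{2^{L-\ell}}K}\Big)=O\Big(\frac{\log(K/\delta)}{\Delta_i}+\sqrt{\frac h{K\Delta_i}}\Big)=O\Big(\frac{\log(K/\delta)}{\Delta_i}+\frac hK\Big).
$$

The best arm is queried only while another arm is active, so it at most doubles the total. When $H\le h$ the total is $O(h\log(K/\delta))$, and the cutoff is not reached if $C_2$ is a large enough constant. ∎

*Proof of Theorem 6.1.* **Lower bound.** Let $\mathrm{err}(h)$ be the policy's worst error over instances with $H\le h$. Let $\nu$ have $K$ Bernoulli arms of mean $1/2$. Put $q_i:=\mathsf P_\nu(\text{output}\ne i)$, so that $\sum_iq_i=K-1$.

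Raising the mean of arm $i$ to $1/2+\Delta$ gives complexity $h=(K-1)/\Delta$. By (2.1),

$$
\sum_i\mathrm{KL}(\mathsf P_\nu\|\mathsf P_{\nu^{i,1/2+\Delta}})\ge\sum_iq_i\log\frac1{\mathrm{err}(h)}-K\log2\ge(K-1)\log\frac1{4\,\mathrm{err}(h)}.
$$

The left side is also nonnegative. Sum Corollary 3.5 over the arms and change variables from $\Delta\in(0,1/2]$ to $h$. This yields

$$
\int_{2(K-1)}^\infty\log_+\frac1{4\,\mathrm{err}(h)}\,dh\le2\pi T.
$$

For $h\le\bar H$, the integrand is at least $\varphi(h)-\log4\ge\varphi(h)/2$. Since $\varphi$ is constant on $(0,4K]$, we conclude that $T\ge\frac1{8\pi}\int_0^{\bar H}\varphi$.

**Upper bound.** For $0\le j\le\lfloor\log_2\bar H\rfloor$, put $h_j:=2^{-j}\bar H$ and $\delta_j:=2^{-j-1}e^{-\varphi(h_j/2)}$. Run every $\mathrm{Elim}(h_j,\delta_j)$. Return the answer with the largest $j$ among the runs that do not abstain, or any arm if all abstain.

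Given $H\le\bar H$, choose $j$ with $h_j/2<H\le h_j$. The output is correct if the conclusion of Lemma 6.2 holds for all runs $l\ge j$. The error probability is therefore at most

$$
\sum_{l\ge j}\delta_l\le e^{-\varphi(h_j/2)}\le e^{-\varphi(H)}.
$$

The budget is $O\big(\sum_jh_j(\varphi(h_j/2)+\log K+j+1)\big)$. Since $h_j\varphi(h_j/2)\le4\int_{h_j/4}^{h_j/2}\varphi$, this is $O(\int_0^{\bar H}\varphi+\bar H\log K)$. The second term is absorbed because $\varphi\ge4\log K$. ∎

For example, let $B\ge4\bar H\log K$. For any one known $H\in[4K,\bar H]$, Lemma 6.2 gives error $e^{-B/H}$ with $O(B)$ queries. Achieving this for all such $H$ with one policy takes $\Theta(B\log(\bar H/K))$ queries, by Theorem 6.1 with $\varphi(h)=B/\max\{h,4K\}$. The corresponding classical overhead, for the complexity $\sum_i\Delta_i^{-2}$, is $O(\log K)$ however small the gaps are.

## 7 Conclusion

We showed that quantum policies obey the classical divergence decomposition on average, with no loss in the constant. This determines the attainable tails of quantum mean estimators and the price of unknown gaps under a fixed budget. It also shows that no quantum test dominates the sample mean in error exponent.

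Two questions remain open. Classically, no adaptive algorithm dominates uniform sampling for two unknown Bernoulli arms (P.-A. Wang et al., 2024). Our finite-difference argument does not preserve per-arm query counts, so it does not settle the quantum version. Corollary 5.2 also leaves the best quantum constant in Hoeffding's inequality between $2$ and $4$.

## Appendix A: Proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* We use amplitude estimation (Brassard et al., 2002), with the forward and backward control of Babbush et al. (2018).

Apply $\mathcal O$ and rotate an ancilla by the reward. This uses one query and prepares a state $|\psi\rangle=U|0\rangle$ whose ancilla equals $1$ with probability $\mu=\sin^2\theta$. Let $\mathsf Z$ act on the ancilla, and put $G:=(2|\psi\rangle\langle\psi|-I)\mathsf Z$. The state $|\psi\rangle$ is a combination of orthogonal eigenvectors of $G$ with eigenvalues $e^{\pm2i\theta}$, and $\mathsf ZG\mathsf Z=G^{-1}$.

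A controlled $G$ costs two uncontrolled queries. Indeed, $2|\psi\rangle\langle\psi|-I=U(2|0\rangle\langle0|-I)U^\dagger$, and only the middle factor needs the control.

Prepare a control register proportional to $\sum_kc_k|k\rangle$. Apply $M$ controlled copies of $G$, the $j$-th acting when $|k|\ge j$, and conjugate the whole sequence by $\mathsf Z$ when $k<0$. This applies $G^k$, with $2M+1$ queries in total.

Measure the control register with the POVM $|\xi_x\rangle\langle\xi_x|\,dx/\pi$, where $|\xi_x\rangle:=\sum_ke^{2ikx}|k\rangle$ and $x\in[0,\pi)$. The outcome is $x=\pm\theta+X$ modulo $\pi$, where $X$ has density proportional to $A^2$ on $[-\pi/2,\pi/2]$. Output $\widehat\mu:=\sin^2x$. The function $\sin^2$ is even, $\pi$-periodic, and $1$-Lipschitz, so $|\widehat\mu-\mu|\le|X|$. ∎

*Proof of Lemma 4.5.* The identity $\sum_{j\in\mathbb Z}(u+j\pi)^{-2}=\sin^{-2}u$ and the substitution $v=\tan u$ give

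$$
\int_0^\infty\frac{-\log\cos^2u}{u^2}\,du=\int_0^{\pi/2}\frac{-\log\cos^2u}{\sin^2u}\,du=\int_0^\infty\frac{\log(1+v^2)}{v^2}\,dv=\pi.
$$

Let $h_R(u):=\min\{R,-\log\cos^2u\}$. By monotone convergence and the substitution $u=1/s$, we can fix $R>1$ with

$$
\int_{1/R}^Rh_R(1/s)\,ds>\pi-\eta/3.
$$

The function $h_R$ is Lipschitz, say with constant $\Lambda$. By convergence of Riemann sums, there is $x_0>0$ such that

$$
\sum_{x/R\le k\le Rx}h_R(x/k)\ge(\pi-2\eta/3)\,x\qquad\text{for all }x\ge x_0.
$$

Set $t_0:=\min\{1/R,\eta/(3R\Lambda)\}$. For $x_0/b\le t\le t_0$, put $x:=bt$. Every index in the sum lies between $1$ and $b$, there are at most $Rx$ indices, and $|\lfloor b/k\rfloor t-x/k|\le t$. Therefore

$$
-\sum_{k=1}^b\log\cos^2(\lfloor b/k\rfloor t)\ge(\pi-2\eta/3)\,x-Rx\Lambda t\ge(\pi-\eta)\,bt.\qquad∎
$$
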